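# Fair Ad Auctions with Arbitrary Competitors: Minimax Regret and the Number of Sensitive Attributes

Claude

*Autonomous unpublished manuscript*

## Abstract

An advertiser under $K$-parity must keep the numbers of users it has won from different groups within $K$ of each other, after every auction. The known bidding algorithms for this constraint assume stationary competitors. We let the users, and the values and competing bids in $[0,1]$, be arbitrary. The benchmark is a clairvoyant advertiser who knows the whole sequence and obeys $k$-parity, with $k\le K$.

We give a deterministic bidding rule that uses only win/loss feedback, never violates parity, and has regret at most $\Gamma kT/K$ over $T$ auctions. The factor $\Gamma$ depends only on the number $d$ of sensitive attributes and the number $m$ of groups per attribute. The best possible factor is $\Theta(1)$ for one attribute and lies between orders $m$ and $m^3$ for two. For three or more it is $d^{\Theta(dm)}$, where the lower bound assumes $k\ge 2dm$. The lower bounds hold as $T\to\infty$, even for randomized bidders who see the competing bid before acting.

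Keywords: *Fairness, Repeated auctions, Adversarial online learning, Resource augmentation, Minimax regret*

## 1 Introduction

An advertiser who must not discriminate can enforce fairness through its own bids, without help from the ad platform. Nasr and Tschantz [15] formalized this with the **absolute parity constraint** and computed optimal bids when the law of the competing bids is known. Acharya [1] showed how to learn these bids when the law is unknown, with regret $\tilde O(T^{2/3})$ for continuous bids and a fixed parity level.

The analysis in [1] makes two restrictions explicit. The other bidders **do not adapt**, so that their bids are stationary. And among the sensitive attributes, **only one** is protected. Real competitors change their bids constantly, and anti-discrimination rules cover gender, race and age together. We ask what a fair advertiser can guarantee when both restrictions are removed.

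For constraints imposed at the end of the horizon, adversarial inputs are known to force linear regret [14], [6]. The parity regularizer of [8] treats fairness as a penalty instead of a hard constraint. Absolute parity differs from both because it binds at every time, so it also limits what knowledge of the future is worth. We measure this worth by resource augmentation [17]: **how much looser must our parity constraint be for us to match a clairvoyant?**

The closest results come from adversarial networks and trading. Balancing rules with enlarged buffers give near-optimal throughput [4]. Queue-based prices compete with policies of bounded lookahead, and keep queues bounded under a Slater-type condition or special network structure [16]. For two groups, our rule and its guarantee are essentially of this kind. Andrews and Zhang [3] showed that finiteness of the set of service rates matters for adversarial stability. Azar et al. [5] obtain logarithmic competitive ratios for trading bundles when prices are augmented. To our knowledge, none of these works determines the slack needed for many groups or for overlapping attributes, where no Slater condition is available.

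### 1.1 Contribution

1. We introduce **ledger bidding**. It applies to any constraint given by a seminorm on finitely many user types. It obeys the constraint at all times and competes with the clairvoyant on every sequence of values and bids in $[0,1]$ (Theorem 5).
2. For **one attribute**, the long-run minimax regret per auction is $\Theta(k/K)$, with no dependence on the number of groups.
3. For **two attributes** the cost is polynomial in the number of groups. For **three or more** (and $k\ge 2dm$) it is exponential for every online bidder, and ledger bidding attains the right exponent up to a constant factor (Theorem 3).

### 1.2 Organisation of the paper

Section 2 gives the model and the main theorem. Section 3 describes ledger bidding, and Section 4 describes the markets in which no bidder can do well. Appendix A proves the upper bounds and Appendix B the lower bounds.

## 2 Ad auction platform

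### 2.1 Auctions and users

There are $d\ge1$ sensitive attributes, each with $m\ge2$ groups. A user's **type** is $\theta\in\Theta:=\{1,\dots,m\}^d$.

In slot $t$ the advertiser sees the type $\theta_t$ and its value $v_t\in[0,1]$, and bids $b_t\in[0,1]$. The highest competing bid is $D_t\in[0,1]$. As in [1], the auction is second price: the advertiser wins iff $b_t>D_t$, and then earns
$$r_t:=v_t-D_t\in[-1,1].$$
In particular a slot with $D_t=1$ cannot be won. **We assume nothing about how the sequence $(\theta_t,v_t,D_t)$ is generated.**

### 2.2 Fairness - Parity on several attributes

For $x\in\mathbb R^\Theta$, the marginal of group $u$ in attribute $j$ is $x^j(u):=\sum_{\theta:\theta_j=u}x_\theta$. The **imbalance** of $x$ is the seminorm
$$\|x\|:=\max_j\max_{u,u'}\big(x^j(u)-x^j(u')\big). \tag{2.1}$$
Vectors in the subspace $\mathcal N:=\{x:\|x\|=0\}$ are called **balanced**. Let $x_t\in\mathbb Z^\Theta$ count the users of each type won up to slot $t$.

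**Definition 1.** *An advertiser obeys $K$-parity if $\|x_t\|\le K$ for every $t$, with probability one.*

For $d=1$ and $m=2$ this is the constraint of [1].

### 2.3 Regret and main result

**Definition 2.** *For a given sequence, $\mathrm{OPT}_k$ is the largest total reward of any bids that obey $k$-parity. The regret of a bidder is $\mathrm{OPT}_k$ minus its total reward. The minimax regret $\Delta_T(k,K)$ is the infimum, over randomized online bidders obeying $K$-parity, of the worst expected regret over sequences of length $T$.*

**Theorem 3.** *There is an absolute constant $c>0$ for which the following holds. Let $1\le k\le K$ be integers, and define*

| Attributes | $\underline\Gamma$ | $\overline\Gamma$ |
|---|---|---|
| $d=1$ | $1$ | $8$ |
| $d=2$ | $m$ | $24m^3$ |
| $d\ge3$ | $d^{\,c\,dm}$ | $d^{\,2dm}$ |

*(a) Algorithm 1 obeys $K$-parity. On every sequence of every length $T$, its regret is at most*
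$$T\min\{1,\ \overline\Gamma k/K\}.$$

*(b) If $d\le2$, or if $d\ge3$ and $k\ge2dm$, then*
$$\liminf_{T\to\infty}\frac{\Delta_T(k,K)}{T}\ \ge\ c\min\{1,\ \underline\Gamma k/K\}.$$
*This holds even if $v_t=1/2$ for all $t$ and the bidder sees $D_t$ before bidding.*

Part (a) holds on each realized sequence, so it covers competitors who react to the advertiser. In that case $\mathrm{OPT}_k$ is evaluated on the bids they actually placed.

## 3 Ledger bidding

### 3.1 The difficulty with linear prices

The optimal stationary bid in [15], [1] is the value plus a correction that depends on the current imbalance. The usual distribution-free correction is linear. With one attribute, one subtracts $\eta(x_\theta-\bar x)$ from the value, where $\bar x$ is the mean count.

Suppose that one group cannot be won for a long time. The other groups can then get about $m/\eta$ ahead of it before the correction stops them. With overlapping attributes, large corrections can also cancel within a single user. We use a nonlinear correction for which feasibility is automatic.

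### 3.2 Description of the algorithm

In this subsection and the next, $\Theta$ may be any finite set and $\|\cdot\|$ any nonzero seminorm on $\mathbb R^\Theta$, with null space $\mathcal N$. This includes unequal target shares and constraints on intersections of groups. Put
$$\beta:=\max\{\|x\|:\|x\|_\infty\le1\},\qquad L:=K/\beta,\qquad \mathcal D:=\mathcal N+[-L,L]^\Theta .$$
The **ledger** of $x\in\mathcal D$ is the smallest remainder left after writing off a balanced vector:
$$\ell(x):=\arg\min\big\{\|\ell\|_2^2:\ \ell\in x+\mathcal N,\ \|\ell\|_\infty\le L\big\}. \tag{3.1}$$
The minimizer is unique by strict convexity.

---
**Algorithm 1** Ledger bidding

If $L<2$, always bid $0$. Otherwise set $x_0=0$, and for $t=1,2,\dots$:

1. Observe $\theta_t$ and $v_t$.
2. Bid $v_t-\frac2L\,\ell_{\theta_t}(x_{t-1})$, clipped to $[0,1]$.
3. Set $x_t=x_{t-1}+e_{\theta_t}$ after a win, and $x_t=x_{t-1}$ otherwise.
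---

The algorithm needs neither $T$ nor $k$, and never looks at $D_t$. After each win it solves one convex quadratic program in $|\Theta|$ variables.

For one attribute the solution is explicit: $\ell_\theta(x)=x_\theta-\mu$, where $\mu$ is the mean count clipped to $[\max x-L,\ \min x+L]$. For two genders with counts $n_m,n_f$, the bid before clipping is $v_t-2(n_m-n_f)/K$ for a man and $v_t+2(n_m-n_f)/K$ for a woman.

### 3.3 Regret bound

**Definition 4.** *A set $F\subseteq\Theta$ is independent if no nonzero balanced vector is supported on $F$. Let*
$$\chi:=\max\big\{\|g\|_\infty/\|g\|:\ g\neq0 \text{ has independent support}\big\}.$$

This is finite, because $\|\cdot\|$ is a norm on $\mathbb R^F$ for each independent $F$.

**Theorem 5.** *For every finite $\Theta$ and nonzero seminorm, Algorithm 1 keeps $\|x_t\|\le K$ at all times. Consider any sequence, any $k\ge0$, and any comparator whose counts satisfy $\|y_t\|\le k$ for all $t$. Let $T'$ be the number of slots won by exactly one of the two. Then*
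$$\boxed{\ \text{reward of comparator}-\text{reward of Algorithm 1}\ \le\ \frac{2\beta(\chi k+1)}{K}\,T'.\ }$$

**Lemma 6.** *For the seminorm (2.1), $\beta\le2m^{d-1}$. Moreover $\chi\le1$ if $d=1$, $\chi\le3m^2$ if $d=2$, and $\chi\le\sqrt{dm}\,(2d)^{dm/2}$ for every $d$.*

Two ingredients are borrowed. Modulo $\mathcal N$, the set $\mathcal D$ is a zonotope, and zonotopes serve as invariant sets in vector balancing games [7]; see [10] for recent work on balancing a finite set of vectors. The stability of the ledger follows from the classical proximity argument for linear and separable convex programs [9], [13].

## 4 Markets that defeat every bidder

### 4.1 Imbalance as inventory

A **price vector** is a $\lambda\in\mathbb R^\Theta$ orthogonal to $\mathcal N$. Its dual norm is $\|\lambda\|_*:=\max\{\langle\lambda,x\rangle:\|x\|\le1\}$.

If winning type $\theta$ pays $\lambda_\theta$, then a balanced set of users is worth zero. Sustained profit can only come from holding an imbalance while $\lambda$ moves. Suppose $\lambda$ follows a random walk. The clairvoyant then earns in proportion to the **length** of the path, while an online bidder earns in proportion to its **range**.

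The obstacle is that rewards are bounded. The walk can travel far only if, everywhere along the way, some balanced set of users has small individual prices. The next definition records what is needed. We identify a list of types with its count vector.

**Definition 7.** *A ladder with positive integer parameters $(W,Q,n,k_0,M)$ consists of price vectors $\lambda^0,\lambda^1,\zeta(I)$ and lists of types $B_I,S_I$, for $I\in\{0,\dots,2W\}$. Writing*
$$\lambda(P,I):=\lambda^0+P\lambda^1+\zeta(I),$$
*we require, for every $I$ and every real $P\in[0,2W]$:*

1. *The concatenation $B_IS_I$ has length $n$ and is balanced. Each of its prefixes has imbalance at most $k_0$.*
2. *Each type $\theta$ in $B_IS_I$ has $|\lambda_\theta(P,I)|\le|P-I|$. Also $\langle\lambda^1,S_I\rangle\ge Q$.*
3. *$\|\lambda^0+P\lambda^1\|_*\le MWQ$ and $\|\zeta(I)\|_*\le MQ/W$.*

**Lemma 8.** *If such a ladder exists and $K\ge k\ge k_0$, then*
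$$\liminf_{T\to\infty}\frac{\Delta_T(k,K)}T\ \ge\ \frac{Q}{64n}\min\Big\{1,\ \frac{W}{96Mk_0}\cdot\frac kK\Big\}.$$
*This holds with $v_t=1/2$ and with $D_t$ shown before the bid.*

### 4.2 Height of the ladders

**Lemma 9.** *There is an absolute $c_1>0$ such that ladders with $Q/n\ge c_1$ exist in the following cases.*

| Case | $W$ | $k_0$ | $M$ |
|---|---|---|---|
| (a) all $d,m$ | $1$ | $1$ | $4$ |
| (b) $d=2$, $m\ge4$ | $\lfloor m/4\rfloor$ | $1$ | $24$ |
| (c) $d\ge3$, $\max(d,m)\ge128$ | at least $\frac14d^{\,c_1dm}$ | $2dm$ | $4dm$ |

In case (c), a user acts as a bundle of goods whose large prices cancel. Three attributes are enough to carry out addition in this way.

The jump from two attributes to three parallels the universality of three-way tables [11]. Hadamard matrices have also been used to build ill-conditioned sign matrices [2]. A ladder asks for more than one ill-conditioned system: it needs a short balanced list at each of exponentially many consecutive price levels.

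### 4.3 Random users

In [1] the users arrive at random. The competitors alone can still produce the hard markets, at a slower pace.

**Corollary 10.** *Suppose the types are i.i.d. uniform on $\Theta$, $v_t=1/2$, and the adversary only chooses $D_t$, after seeing $\theta_t$. Then the lower bound of Theorem 3(b) holds, under the same conditions, with an extra factor $m^{-d}$.*

So with two equally likely genders and arbitrary competitors, the long-run minimax regret per slot is $\Theta(k/K)$. With three attributes the extra factor is only $m^{-3}$, and the exponential dependence on $m$ remains.

## 5 Conclusion

With one sensitive attribute, a parity level of $8k/\varepsilon$ is enough to come within $\varepsilon$ per slot of a clairvoyant obeying $k$-parity. This holds whatever the competitors do and however many groups there are, and it is optimal up to a constant factor for small $\varepsilon$. Two attributes cost a polynomial factor more. From three attributes on, a slack independent of the horizon still suffices, but for $k\ge2dm$ and small $\varepsilon$ it must be $d^{\Theta(dm)}k/\varepsilon$.

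We have not determined the exact power of $m$ for two attributes or the constant in the exponent for three or more. The case $d\ge3$, $k<2dm$ also remains open.

## 6 Appendix A - Upper bounds

### 6.1 Stability of the ledger

**Lemma 11.** *For $x,x'\in\mathcal D$, we have $\|\ell(x)-\ell(x')\|_\infty\le\chi\|x-x'\|$.*

*Proof.* Let $g=\ell(x)-\ell(x')$, so that $\|g\|=\|x-x'\|$. Let $\mathcal C$ be the cone of vectors $\xi$ that vanish wherever $g$ does and satisfy $\xi_\theta g_\theta\ge0$ for all $\theta$.

Suppose $\mathcal C\cap\mathcal N$ contains some $\xi\ne0$. For small $\epsilon>0$, the vectors $\ell(x)-\epsilon\xi$ and $\ell(x')+\epsilon\xi$ lie coordinatewise between $\ell(x)$ and $\ell(x')$. They are therefore feasible in (3.1) for $x$ and $x'$ respectively. The sum of the two objectives changes by $-2\epsilon\langle g,\xi\rangle+O(\epsilon^2)<0$, which contradicts optimality.

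Hence the polyhedron $\mathcal C\cap(g+\mathcal N)$ is bounded, and $g$ is a convex combination of its vertices. A vertex $g'$ has independent support, since otherwise it could be moved in both directions along a balanced vector. So $\|g'\|_\infty\le\chi\|g'\|=\chi\|g\|$ for every vertex, and the same bound holds for $g$. □

### 6.2 Proof of Theorem 5

Put $\varepsilon=2(\chi k+1)/L$. We must prove parity and a reward difference of at most $\varepsilon T'$.

**Parity.** There is nothing to prove if $L<2$. Otherwise, the algorithm wins slot $t$ exactly when
$$D_t<1\quad\text{and}\quad r_t>\tfrac2L\,\ell_{\theta_t}(x_{t-1}). \tag{6.1}$$
Since $r_t\le1$, a win implies $\ell_{\theta_t}(x_{t-1})+1\le L/2+1\le L$. So $\ell(x_{t-1})+e_{\theta_t}$ lies in $[-L,L]^\Theta$, and $x_t\in\mathcal D$. By induction the algorithm is well defined, and $\|x_t\|=\|\ell(x_t)\|\le\beta L=K$.

**Regret.** If $\varepsilon\ge1$, the bound follows from $|r_t|\le1$. Assume $\varepsilon<1$, that is, $\chi k+1<L/2$. Define
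$$z_t:=x_t-y_t,\qquad \Psi(z):=\tfrac1L\|\ell(z)\|_2^2\quad(z\in\mathcal D).$$
We show by induction that $z_t\in\mathcal D$, and bound the increments of $\Psi(z_t)$.

If both bidders win slot $t$, or both lose it, then $z_t=z_{t-1}$. Otherwise write $\theta=\theta_t$. Let $\sigma_t=1$ if only the algorithm wins, and $\sigma_t=-1$ if only the comparator wins. In both cases $D_t<1$, so (6.1) gives
$$\tfrac2L\,\sigma_t\ell_\theta(x_{t-1})\le\sigma_tr_t\le1 .$$
Since $\|x_{t-1}-z_{t-1}\|\le k$, Lemma 11 yields
$$\sigma_t\ell_\theta(z_{t-1})\ \le\ \tfrac L2\sigma_tr_t+\chi k\ \le\ L-1 .$$
Thus $\ell(z_{t-1})+\sigma_te_\theta$ is feasible in (3.1) for $z_t=z_{t-1}+\sigma_te_\theta$. It follows that $z_t\in\mathcal D$ and
$$\Psi(z_t)-\Psi(z_{t-1})\le\frac{2\sigma_t\ell_\theta(z_{t-1})+1}{L}\le\sigma_tr_t+\varepsilon .$$

Sum over these $T'$ slots. As $\Psi(z_0)=0\le\Psi(z_T)$, we get $-\sum\sigma_tr_t\le\varepsilon T'$. The left side is the comparator's reward minus the algorithm's. □

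### 6.3 Proof of Lemma 6

Each marginal is a sum of $m^{d-1}$ coordinates, so $\beta\le2m^{d-1}$. Now let $g$ have independent support $F$ and $\|g\|=1$.

**One attribute.** The all-ones vector is balanced, so $F\ne\Theta$. Some coordinate of $g$ is therefore zero, and $\|g\|_\infty\le\max g-\min g=1$.

**Two attributes.** View types as edges of the complete bipartite graph on the $2m$ groups. A cycle with alternating signs is balanced, so $F$ is a forest on these $2m$ vertices.

On a tree, any prescribed marginals with equal totals on the two sides are realized by some signed edge weights, as one sees by removing leaves. If every component had equally many vertices on the two sides, $F$ would therefore support a vector with all marginals $1$. This contradicts independence. So some component, possibly an isolated vertex, has side sizes $a\ne a'$.

Every marginal of $g$ is within $1$ of $\bar g:=\frac1m\sum_\theta g_\theta$. The two sides of that component have equal totals, so $|a-a'|\,|\bar g|\le a+a'\le2m$. All marginals are then at most $2m+1$ in absolute value.

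Deleting an edge $\theta\in F$ splits its tree into two parts, one of which has at most $m$ vertices. The weight $g_\theta$ is a signed sum of the marginals of that part. Hence $|g_\theta|\le m(2m+1)\le3m^2$.

**Any number of attributes.** Let $A$ be the matrix of the map $x\mapsto(x^j(u)-x^j(u+1))_{j\le d,\,u<m}$. Its kernel is $\mathcal N$. Each column has at most $2d$ nonzero entries, all equal to $\pm1$, and $\|Ag\|_\infty\le1$.

The columns indexed by $F$ are linearly independent. They contain a nonsingular integer submatrix of order $|F|\le dm$, whose determinant is at least $1$ in absolute value. Cramer's rule and Hadamard's inequality give $|g_\theta|\le\sqrt{dm}\,(2d)^{dm/2}$. □

### 6.4 Proof of Theorem 3(a)

The regret is always at most $T$. Taking $g=e_\theta$ shows $\chi\ge1$, so Theorem 5 bounds the regret by $8m^{d-1}\chi\,kT/K$. Lemma 6 gives the factors $8$ and $24m^3$.

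For $d\ge3$ we have $m^d\le d^{dm/3}$, $8\sqrt d\le d^{dm/2}$ and $(2d)^{dm/2}\le d^{dm}$. So $8m^{d-1}\chi\le d^{2dm}$. □

## 7 Appendix B - Lower bounds

The proof has four steps:

1. Turn a ladder into a hard random sequence.
2. Build the two short ladders.
3. Build a system of goods that can be traded at exponentially many prices.
4. Encode its trades as users.

We use one bound on the dual norm throughout. Suppose $\lambda_\theta=\sum_jf_j(\theta_j)$ with $\sum_{j,u}f_j(u)=0$. With $\bar x=\frac1m\sum_\theta x_\theta$, we have $\langle\lambda,x\rangle=\sum_{j,u}f_j(u)(x^j(u)-\bar x)$. So $\lambda$ is a price vector and
$$\|\lambda\|_*\le\sum_{j,u}|f_j(u)|. \tag{7.1}$$

### 7.1 Proof of Lemma 8

Set
$$a=\lfloor k/k_0\rfloor,\qquad J=\Big\lceil\frac{48KM}{aW}\Big\rceil,\qquad \tau=(WJ)^2 .$$

**The sequence.** It consists of independent epochs of $\tau an$ slots each. Slots after the last complete epoch have $D_t=1$.

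In an epoch, $P_0,P_1,\dots$ is a symmetric random walk with steps $\pm1/J$, started at $W$ and absorbed at $0$ and $2W$. Let $I_i$ be the last integer among $P_0,\dots,P_i$. Then $|P_i-I_i|\le1$ and $|P_{i+1}-I_i|\le1$. Stage $i=0,\dots,\tau-1$ presents

- $a$ copies of $B_{I_i}$, with price vector $\lambda(P_i,I_i)$, and then
- $a$ copies of $S_{I_i}$, with price vector $\lambda(P_{i+1},I_i)$.

A user of type $\theta$ under price vector $\lambda$ has $v_t=1/2$ and $D_t=1/2-\lambda_\theta/4$. By condition 2 we have $D_t\in[1/4,3/4]$, and the reward is $\lambda_\theta/4$.

**The clairvoyant.** It wins all of stage $i$ if $P_{i+1}>P_i$, and none of it otherwise. Modulo $\mathcal N$, a prefix of a stage equals at most $a-1$ copies of $B_{I_i}$ plus a prefix of $B_{I_i}S_{I_i}$. Its imbalance is thus at most $ak_0\le k$. A whole stage is balanced, so $k$-parity holds. A stage that is won pays
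$$\frac a4\Big(\langle\lambda(P_i,I_i),B_{I_i}+S_{I_i}\rangle+\frac1J\langle\lambda^1,S_{I_i}\rangle\Big)\ge\frac{aQ}{4J}.$$

Let $N$ be the number of moves made by time $\tau$, and $p$ the probability of absorption by then. We have $\mathbb EN=J^2\,\mathbb E(P_\tau-W)^2\ge\tau p$, and also $\mathbb EN\ge\tau(1-p)$. So $\mathbb EN\ge\tau/2$. In expectation half of the moves go up. The clairvoyant's expected reward per epoch is therefore at least
$$\frac{aQ\tau}{16J}=\frac{aQW^2J}{16}. \tag{7.2}$$

**The online bidder.** We may reveal to it the walk up to the value used in the current slot. Its wins during any interval of slots have imbalance at most $2K$. We split four times its reward into two parts.

The first part comes from $\lambda^0+P\lambda^1$. The walk is a martingale, and each decision depends on it only through the part already revealed. Replacing the current value of $P$ by $P_\tau$ in every slot therefore leaves the expectation unchanged. After this replacement the sum is $\langle\lambda^0+P_\tau\lambda^1,x\rangle$, where $x$ counts the wins in the epoch. This is at most $2KMWQ$.

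The second part comes from $\zeta$. Each maximal run of stages with constant $I_i$ contributes at most $2KMQ/W$. The successive distinct integers visited form a simple random walk from $W$, which is absorbed after $W^2$ steps in expectation. The expected number of runs is thus at most $W^2+1\le2W^2$, and this part is at most $4KMWQ$ in expectation.

The bidder's expected reward per epoch is at most $\frac32KMWQ$. By the choice of $J$, this is at most half of (7.2).

**Combining the two.** The expected regret per slot of an epoch is at least $Q/(32nJ)$. Since $a\ge k/(2k_0)$,
$$J\le2\max\Big\{1,\frac{96Mk_0K}{Wk}\Big\}.$$
The random sequence does not depend on the bidder. So for each bidder some fixed sequence gives at least the average regret. Letting $T\to\infty$ proves the lemma. □

### 7.2 Proof of Lemma 9(a) and (b)

In both cases every group of every attribute occurs exactly once in $B_IS_I$. So $n=m$ and $k_0=1$.

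**(a)** Let $W=1$ and $Q=\lfloor m/2\rfloor$. Let $f$ equal $1$ on $Q$ groups, $-1$ on $Q$ others, and $0$ on the remaining group if there is one. Put $\lambda_\theta(P,I)=(P-I)f(\theta_1)$, with $\lambda^0=0$.

The list $S_I$ consists of the types $(u,\dots,u)$ with $f(u)=1$, and $B_I$ of the other types $(u,\dots,u)$. Condition 2 is immediate, and (7.1) gives condition 3 with $M=4$.

**(b)** Let $W=Q=\lfloor m/4\rfloor$. Name $4W$ of the groups $s_1,\dots,s_W,w_1,\dots,w_{3W}$. Put $f(s_i)=P+i$ and $f(w_i)=i$, and $f=0$ elsewhere. Let $\lambda_{(u,u')}=f(u)-f(u')$ and $\zeta=0$.

The list $S_I$ consists of the types $(s_i,w_{I+i})$ for $i\le W$. The list $B_I$ consists of the types $(w_{I+i},s_i)$, together with $(u,u)$ for every group $u$ not yet used. These three kinds of types have prices $P-I$, $I-P$ and $0$, so condition 2 holds. By (7.1), $\|\lambda\|_*\le2\cdot4W\cdot3W=24WQ$. □

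### 7.3 A system of goods

Let $q\ge2$ be a power of two and $h$ a positive multiple of $q$. Both are chosen in Section 7.4. Put
$$W=q^h/4,\qquad U=hq^h,\qquad X=q^{3h},\qquad Q=hX=Uq^{2h}.$$

**Goods** are formal basis vectors. Each has a price depending on $(P,I)$, and prices extend linearly. A **trade** is one of the signed sums of distinct goods listed below, or its negative.

**Towers.** Let $H$ be a $q\times q$ matrix with entries $\pm1$ and $H^\top H=q\,\mathrm{Id}$, indexed from $0$. Sylvester's construction provides one. A tower of height $R$, a multiple of $q$, has main goods $\mathsf w_0,\dots,\mathsf w_R$ and helper goods $\mathsf u_0,\dots,\mathsf u_{R-1}$. For $b\in\{0,q,\dots,R-q\}$ and $0\le i<q$, its trades are
$$\alpha_{b+i}=\mathsf u_{b+i}-\sum_jH_{ij}\mathsf w_{b+j},\qquad \gamma_{b+i}=\mathsf w_{b+i+1}-\sum_jH_{ji}\mathsf u_{b+j}.$$
Orthogonality gives
$$\gamma_{b+i}+\sum_jH_{ji}\alpha_{b+j}=\mathsf w_{b+i+1}-q\,\mathsf w_{b+i}. \tag{7.3}$$
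By telescoping, for $0\le l\le l+s\le R$,
$$\mathsf w_{l+s}-q^s\mathsf w_l\ \text{ is a sum of at most }\ (q+1)\frac{q^s-1}{q-1}\le3q^s\ \text{ trades.} \tag{7.4}$$

Given a **base price** $p$, we price $\mathsf w_l$ at $q^lp$ and $\mathsf u_{b+i}$ at $p\sum_jH_{ij}q^{b+j}$. Every $\alpha$ then has price zero, and by (7.3) so does every $\gamma$. Each good's price is $p$ times a number of absolute value at most $q^R$.

We use three towers, each with its own helpers.

| Tower | Main goods | Base price |
|---|---|---|
| cash | $\mathsf w_0,\dots,\mathsf w_{3h}$ | $U$ |
| stock | $\mathsf s_0,\dots,\mathsf s_{2h}$ | $UP$ |
| change | $\mathsf c_0,\dots,\mathsf c_h$ | $h(P-I)$ |

**The ramp.** Add goods $\mathsf t_1,\dots,\mathsf t_{h-1}$, and put $\mathsf t_0=0$ and $\mathsf t_h=\mathsf c_0$. Price $\mathsf t_i$ at $i(P-I)$. The $h$ ramp trades $\mathsf t_i-\mathsf t_{i-1}$ each have price $P-I$, and they sum to $\mathsf c_0$.

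**Accumulators.** These assemble $I$ units of cash by Horner's rule. Write $I=\sum_{l<h}I_lq^l$ in base $q$, and let $I_{l,j}$ be bit $j$ of the digit $I_l$. Cut $\{0,\dots,h-1\}$ into $2h/q$ chunks of $q/2$ consecutive indices. Start from $\mathsf z=0$, and for $j=\log_2q-1,\dots,0$ do the following.

- For each chunk, create a good $\mathsf z'$ and the trade $\mathsf z'-\mathsf z-\sum_{l\in\text{chunk}}I_{l,j}\mathsf w_l$. Continue with $\mathsf z'$ in place of $\mathsf z$.
- If $j>0$, create goods $\mathsf z',\mathsf z''$ and the trades $\mathsf z'-\mathsf z$ and $\mathsf z''-\mathsf z'-\mathsf z$. Continue with $\mathsf z''$.

The set of goods created does not depend on $I$, and its size is at most $(2h/q+2)\log_2q\le2h$. Price each one so that the trade creating it has price zero. These prices depend only on $I$ and lie in $[0,UI]$. The last good, $\mathsf z^*$, has price $UI$.

Unwinding the construction uses each trade at most $q$ times. So $\mathsf z^*-\sum_lI_l\mathsf w_l$ is a sum of at most $2qh$ trades.

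**The exchange.** The last trade is $\mathsf s_0-\mathsf z^*-\mathsf c_h$. Its price is $UP-UI-U(P-I)=0$.

**Lemma 12.** *This system has the following properties.*

1. *There are at most $16h$ goods. A trade involves at most $q+1$ of them. Over all $I$, each good shares a trade with at most $5q$ others.*
2. *Each price is an affine function of $P$, bounded by $4WQ$ in absolute value on $[0,2W]$, plus a function of $I$ bounded by $Q/W$ in absolute value.*
3. *For each $I$ there is a list of at most $(h+9)X$ trades whose sum $y_I$ satisfies $\|y_I\|_\infty\le q-1$. Each good occurs in at most $11X$ of these trades. Exactly $Q$ of them are ramp trades, of price $P-I$, and the others have price zero.*

*Proof.* (1) The number of goods is at most $(12h+3)+(h-1)+2h\le16h$. The bound on the size of a trade can be read from the definitions. A tower good meets at most $3q$ goods of its tower, at most $2\log_2q\le q$ accumulators, and at most two other goods. An accumulator meets at most $q$ cash goods and four other goods. The goods $\mathsf t_1,\dots,\mathsf t_{h-1}$ meet at most two goods each.

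(2) Cash prices are at most $Uq^{3h}=4WQ$ in absolute value, and stock prices at most $2WUq^{2h}=2WQ$. For every other good, the part depending on $P$ and the part depending on $I$ are each at most $2WU=Q/(8W)$ in absolute value.

(3) Take $y_I=\mathsf s_{2h}-\sum_{l<h}I_l\mathsf w_{l+2h}$. Expanding the right side shows that
$$
\begin{aligned}
y_I={}&(\mathsf s_{2h}-q^{2h}\mathsf s_0)-\sum_lI_l(\mathsf w_{l+2h}-q^{2h}\mathsf w_l)\\
&+q^{2h}\Big[(\mathsf s_0-\mathsf z^*-\mathsf c_h)+\Big(\mathsf z^*-\sum_lI_l\mathsf w_l\Big)+(\mathsf c_h-q^h\mathsf c_0)\Big]+X\mathsf c_0 .
\end{aligned}
$$
The last term uses each of the $h$ ramp trades $X$ times. By (7.4), the other terms use at most
$$q^{2h}(3+3qh+1+2qh+3q^h)\le9X$$
trades, all of price zero. Here we used $4\le q^h$ and $qh\le q^h$. A good occurs in at most $2X$ of the ramp trades in the list, hence in at most $11X$ trades overall. □

### 7.4 From trades to users: proof of Lemma 9(c)

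We give some groups the **labels** $+\mathsf g$ and $-\mathsf g$, for goods $\mathsf g$. An attribute that has one of these two labels also has the other. Unlabelled groups are **blank**. Opposite labels have opposite prices, and blank groups have price zero. The price $\lambda_\theta(P,I)$ of a type is the sum of the prices of its $d$ groups. The labelling will not depend on $I$.

Let $Z=12X\lceil h/m\rceil$. For each $I$ we construct a list $S_I$ of $mZ$ users with two properties.

- **(P1)** In each attribute, every blank group occurs $Z$ times. The counts of the labels $+\mathsf g$ and $-\mathsf g$ sum to $2Z$ and differ by at most $q$.
- **(P2)** At least $Q$ users have price $P-I$, and the others have price zero.

Let $\nu_{\mathsf g}\le11X$ be the number of trades containing $\mathsf g$ in the list of Lemma 12(3). Attributes not mentioned below are entirely blank, and their groups are spread evenly over the $mZ$ users.

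**Case 1: $3\le d<128$ and $m\ge128$.** Take $q=2$, and let $h$ be the largest even integer with $h\le m/64$. There are at most $m/4$ goods, and each trade has at most three. In each of the first three attributes, label two groups $\pm\mathsf g$ for every good $\mathsf g$, using the same labelling in all three. The label $+\mathsf g$ has the price of $\mathsf g$.

Fill a table with $mZ/3$ rows and three columns as follows.

- Write each trade of the list in two rows, one signed good per cell. This takes at most $2(h+9)X\le mZ/12$ rows.
- For each good $\mathsf g$, write the pair $+\mathsf g,-\mathsf g$ in $Z-\nu_{\mathsf g}$ further rows. Over all goods this takes at most $mZ/4$ rows.
- Each good now occupies $2Z$ cells. Fill the remaining cells with blank groups, $Z$ cells for each.

Each row gives three users, by cyclically rotating its cells over the three attributes. Every attribute then sees every cell once. The counts of $+\mathsf g$ and $-\mathsf g$ differ by twice the coefficient of $\mathsf g$ in $y_I$, hence by at most $2$. This proves (P1). A user's price is that of its trade, or zero if its row holds no trade. This proves (P2).

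**Case 2: $d\ge128$.** Form $e=\lfloor d/2\rfloor$ disjoint pairs of attributes. Let $q$ be the largest power of two with $q\le e/32$. Let $h$ be the largest multiple of $q$ with $h\le e\lfloor m/2\rfloor/32$.

Assign the goods to pairs one at a time. We require that a pair receives at most $\lfloor m/2\rfloor$ goods, and that goods sharing a trade go to different pairs. This is always possible: by Lemma 12(1), at most $e/2$ pairs are full and at most $5q<e/2$ are excluded by shared trades.

In both attributes of its pair, give the good $\mathsf g$ the labels $\pm\mathsf g$, using the same labelling in both. The label $+\mathsf g$ has half the price of $\mathsf g$.

Since $mZ\ge(h+9)X$, we can associate each trade of the list with its own user. If the trade contains $\pm\mathsf g$, that user gets the label $\pm\mathsf g$ in both attributes of the pair of $\mathsf g$. Then, in each pair, fill the entries of all users that are still unassigned in that pair:

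- For each good $\mathsf g$ of the pair, $2Z-\nu_{\mathsf g}$ users get $(+\mathsf g,-\mathsf g)$ or $(-\mathsf g,+\mathsf g)$, split as evenly as possible.
- For each blank group, $Z$ users get that group in both attributes.

This accounts for exactly $mZ$ users in each pair. The counts of $+\mathsf g$ and $-\mathsf g$ differ by at most $\|y_I\|_\infty+1\le q$, which proves (P1). The filled entries contribute zero to the price, which proves (P2).

**The ladder.** In both cases, obtain $B_I$ from $S_I$ by exchanging every label with its opposite. By (P1), each group occurs exactly $2Z$ times in $B_IS_I$, and $\|B_I\|,\|S_I\|\le q\le d$.

To order the lists we use the Steinitz lemma [12]: *vectors of norm at most $1$ with sum zero, in a normed space of dimension $s$, can be ordered so that every prefix sum has norm at most $s$.* We apply it in $\mathbb R^\Theta/\mathcal N$, of dimension at most $d(m-1)$, to the users of $S_I$ together with $q$ copies of $-S_I/q$. After these copies are deleted, every prefix has imbalance at most $d(m-1)+q\le dm$. Order $B_I$ in the same way. Condition 1 of Definition 7 follows, with $k_0=2dm$ and $n=2mZ$.

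Condition 2 follows from (P2), because exchanging labels negates prices.

For condition 3, split each price as in Lemma 12(2). This defines $\lambda^0$, $\lambda^1$ and $\zeta(I)$. Each of these parts sums to zero over the groups of each attribute. So (7.1) applies and gives $M=4dm$.

Finally, in both cases $h\ge c_2dm$ and $q\ge d^{c_2}$ for an absolute $c_2>0$. Hence
$$W=\frac{q^h}4\ge\frac14d^{\,c_2^2dm},\qquad \frac Qn\ge\frac{h}{24(h+m)}\ge\frac{c_2}{24(c_2+1)} .$$
This completes the proof of Lemma 9. □

### 7.5 Proof of Theorem 3(b)

Apply Lemma 8 to the ladders of Lemma 9.

Ladder (a) gives a lower bound of an absolute constant times $k/K$, for all $d$ and $m$. This settles $d=1$. For small enough $c$ it also settles the finitely many pairs $(d,m)$ with $d\ge2$ that (b) and (c) leave out.

Ladder (b) has $W/(Mk_0)\ge m/192$, which settles $d=2$.

For ladder (c),
$$\frac W{Mk_0}\ge\frac{d^{\,c_1dm}}{32(dm)^2}\ge c_3\,d^{\,c_1dm/2}$$
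with an absolute $c_3>0$. This settles $d\ge3$ and $k\ge2dm$. □

### 7.6 Proof of Corollary 10

The adversary draws an unending sequence of epochs as in Section 7.1 and uses it as a script. If the arriving type equals the next scripted type, it places the scripted bid and advances the script. Otherwise it sets $D_t=1$, so neither the bidder nor the clairvoyant can win the slot.

The indicators of a match are i.i.d. with mean $m^{-d}$ and are independent of the script. Condition on them. An unmatched slot depends on the script only through the next scripted type. That type is determined by the part of the walk that Section 7.1 reveals in the next scripted slot, so the martingale argument is unchanged.

Each complete epoch therefore satisfies the same lower bound on expected regret as before. The last, incomplete epoch changes the regret by at most its scripted length, which does not depend on $T$. The expected number of scripted slots is $m^{-d}T$, and the claim follows. □
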